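# Nonparametric Identification of Demand Using Micro Data Without a Separable Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berry and Haile (2022, 2024) show that micro data and instruments for prices identify differentiated products demand when there is one demand shock per good and the shocks enter an index additively. I remove both restrictions. The index may be an unknown nonseparable function of consumer observables and an unknown finite number of market-level shocks. The only relevance condition is still completeness of the instruments for prices. Under support and regularity conditions, I characterize the indices for which independent and complete instruments guarantee identification: the connected symmetry group of the index must be solvable and contain no circle. This holds for every monotone index with one shock per good on a rectangular domain. It also holds for every polynomial or finite-factor index on a convex domain, with any number of shocks.

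## 1 Introduction

Micro data record the choices of different consumers who face the same prices and the same unobserved market conditions. Berry and Haile (2022, 2024), henceforth BH, show that such data identify a nonparametric demand system for $J$ goods with instruments for prices alone. In their model, consumer observables $z$ and demand shocks $\xi\in\mathbb R^J$ enter through an index $g(z)+\xi$. There is one shock per good, and it moves every consumer's index by the same amount. Yet an unmeasured feature of a car may matter most to large families, and the effect of distance on hospital choice may depend on unmeasured traffic. Is demand still identified in such cases? Does it take a stronger relevance condition?

This paper replaces $g(z)+\xi$ with an unknown function $\gamma(z,\xi)$, where $\xi$ has unknown finite dimension. The answers depend on the *symmetries* of $\gamma$, which are the relabelings of the shocks that preserve equality of indices across markets. Theorem 1 identifies each market's demand as a function of prices when the connected group of symmetries is solvable and contains no circle. Theorem 2 verifies this condition for broad classes of indices. Theorem 3 shows that it is necessary: whenever it fails, there are independent and complete instruments that leave demand unidentified. Theorem 4 identifies the effects of exogenous product characteristics.

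Three comparisons with earlier work help to place these results. First, later treatments of the BH model retain the additive index. Chen (2025) interprets it as an exact parallel trends restriction across markets, and Grigorian (2026) builds an estimator on it.

Second, nonseparable instrumental variables models usually need more than completeness of the instruments for the endogenous regressors. Chernozhukov and Hansen (2005) and Berry and Haile (2014, Appendix B) use rank or completeness conditions that involve the latent errors. Torgovitsky (2015) and D'Haultfœuille and Février (2015) restrict the first stage. Borusyak, Chen, Hull and Lei (2026) allow a general index with market-level data, under a "faithfulness" condition on the joint law of the latent index, prices, characteristics and instruments. The relevance condition here involves only observed prices and instruments, and there is no model of pricing.

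Third, several ideas are borrowed. Matching consumers across markets with equal prices is the first step in BH. Identification up to a relabeling of unobservables appears in Matzkin (2008), and identification up to the symmetries of a mechanism appears in Ahuja, Hartford and Bengio (2022). Lemma 3 adapts a classical argument about automorphisms of a frame field (Kobayashi 1972). The failure caused by a circle is the rotation problem of Benkard and Berry (2006). The other failure uses a phenomenon found by Thurston (1974) and Bergman (1991): relations in the universal cover of $SL_2(\mathbb R)$ can rule out homomorphisms to the real line.

The added generality has costs. Instruments must be independent of the shocks, although mean independence still suffices when the index is separable. Section 5.1 shows that mean independence does not suffice in general. I also use regularity conditions that differ from those of BH, including a compact connected price support and connected supports for the shocks. Finally, either the support of the shocks must not vary with prices, or the index must satisfy an analytic continuation condition. Every separable index with shocks in $\mathbb R^J$ satisfies the latter. The common choice probability condition of BH (2022) is not used, but I claim no novelty for that.

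Section 2 describes the model and Section 3 gives examples. Section 4 proves the results. Sections 5 and 6 discuss the assumptions and applied implications, and Section 7 concludes. The appendix states the standard facts (F1)–(F5) used in the proofs.

## 2 Model and Features of Interest

### 2.1 Setup

There are $J$ goods and an outside good. Market $t$ has prices $P_t\in\mathbb R^J$, other observed characteristics $X_t$, instruments $W_t$, and latent shocks $\Xi_t\in\mathbb R^K$. The dimension $K\geq1$ is unknown. Consumer observables $Z_{it}$ range in every market over an open connected set $\mathcal Z\subset\mathbb R^J$, which may be small. Any further consumer observables are held at one value.

Until Section 4.4, I condition on $X_t$ and suppress it. Everything may depend on $X_t$, and $X_t$ may be endogenous. I often drop the subscript $t$.

The shocks lie in a set $\mathcal M\subset\mathbb R^K$ that is the closure of its connected interior $M$. Let $\mathcal P$ be the support of $P$, let $\mathcal D\subset\mathcal M\times\mathcal P$ be the support of $(\Xi,P)$, and let $\mathcal D_p=\{\xi:(\xi,p)\in\mathcal D\}$. These supports are closed sets.

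### 2.2 Demand and Conditional Demand

Demand is the vector $s(z,p,\xi)$ of choice probabilities. It takes values in the open simplex $\Delta\subset\mathbb R^J$. Following BH, the *conditional demand* of market $t$ is the function $(z,p)\mapsto s(z,p,\xi_t)$, defined for $z\in\mathcal Z$ and $(\xi_t,p)\in\mathcal D$. It gives the effects of prices with that market's shocks held fixed.

Micro data reveal the function $S_t=s(\cdot,P_t,\Xi_t)$ in each market. A *structure* consists of $K$, $\mathcal M$, a demand function, and a law for $(\Xi,P,W)$. Two structures are *observationally equivalent* if they imply the same law for $(S,P,W)$. Conditional demand is *identified* if all observationally equivalent structures satisfying the maintained assumptions assign the same conditional demand to each market. Relabeling the shocks does not change conditional demand, so no normalization is needed.

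### 2.3 Core Assumptions

The following are Assumptions 1–3 of BH (2022). Their Assumption 4, additive separability, is not imposed.

**Assumption 1 (Index).** $s(z,p,\xi)=\sigma(\gamma(z,\xi),p)$, where $\gamma:\mathcal Z\times\mathcal M\to\mathbb R^J$.

**Assumption 2 (Invertible Demand).** For each $p\in\mathcal P$, $\sigma(\cdot,p)$ is injective on $\mathcal G=\gamma(\mathcal Z\times\mathcal M)$.

**Assumption 3 (Injective Index).** For each $\xi\in\mathcal M$, $\gamma(\cdot,\xi)$ is injective.

### 2.4 Technical Conditions

Define the $J\times K$ matrix
$$A(z,\xi)=\left[\frac{\partial\gamma(z,\xi)}{\partial z}\right]^{-1}\frac{\partial\gamma(z,\xi)}{\partial\xi}.$$
It converts a small change in the shocks into the change in consumer observables that has the same effect. Let $\mathcal E$ be the metrizable space of continuous injective maps $\mathcal Z\to\Delta$, with locally uniform convergence.

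**Assumption 4 (Technical Conditions).**

(i) $\mathcal P$ is compact and connected, and $\sigma$ is continuous on $\mathcal G\times\mathcal P$.

(ii) $\gamma$ is $C^1$ on a neighborhood of $\mathcal Z\times\mathcal M$, with $\partial\gamma/\partial z$ nonsingular. Each $A(z,\cdot)$ is $C^\infty$ on $M$.

(iii) There are reference consumers $z_1,\dots,z_m\in\mathcal Z$ such that $\xi\mapsto(\gamma(z_a,\xi))_{a\le m}$ is injective on $\mathcal M$ and has derivative of rank $K$ on $M$.

(iv) If $(\xi_n,p_n)\in\mathcal M\times\mathcal P$ and $s(\cdot,p_n,\xi_n)$ converges in $\mathcal E$, then $(\xi_n)$ is bounded.

Part (iii) excludes redundant shocks. Part (iv) holds, for example, if extreme shocks drive some reference consumer's probability of some option to zero. No differentiability of $\sigma$ is required. By (ii) and (iii),
$$\|v\|_\xi^2=\sum_{a=1}^m|A(z_a,\xi)v|^2 \tag{1}$$
defines a smooth Riemannian metric on $M$.

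### 2.5 Symmetries of the Index

Say that $(z,\xi)$ and $(z',\xi')$ *match* if they have the same index. Given two indices $\gamma$ and $\tilde\gamma$, a map $T$ between sets of shocks *preserves matches* if
$$\gamma(z,\xi)=\gamma(z',\xi')\iff\tilde\gamma(z,T\xi)=\tilde\gamma(z',T\xi')$$
for all $z,z'\in\mathcal Z$ and all $\xi,\xi'$ in its domain.

A *symmetry* of $\gamma$ is a homeomorphism of $M$ that preserves matches, with $\tilde\gamma=\gamma$. The symmetries form a group $G$, which carries the compact-open topology. Let $G^0$ be the connected component of the identity.

A *circle* is a subgroup isomorphic, as a Lie group, to the rotations of the plane. A group is *solvable* if its iterated commutator subgroups are eventually trivial. Translation groups and location-scale groups are solvable.

## 3 Examples

**Example 1 (Separable index).** Let $\gamma=g(z)+\xi$ and $\mathcal M=\mathbb R^J$. Every translation is a symmetry.

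**Example 2 (Market-specific slopes).** Let $\gamma_j=\xi_{j1}+e^{\xi_{j2}}g_j(z)$ and $\mathcal M=\mathbb R^{2J}$. Each good has an unobserved quality and an unobserved sensitivity to consumer attributes. Every change in the location and scale of the components $\gamma_j$ induces a symmetry.

**Example 3 (Heterogeneous tastes for unobserved quality).** Let $\gamma_j=\gamma_j(z,\xi_j)$ be increasing in $\xi_j$. Consumers may then value unobserved quality differently, with no functional form for the interaction.

**Example 4 (Group multiplication).** Let $*$ be an analytic group operation on $\mathcal M=\mathbb R^J$, and let $\gamma=\xi*z$. Every left multiplication is a symmetry. For $J=3$, the group can be the universal cover of $SL_2(\mathbb R)$, which contains no circle but is not solvable.

In Examples 1, 2 and 4 the listed symmetries carry any shock to any other. By Lemma 3 below, there are then no further symmetries, and the metric (1) is homogeneous and hence complete.

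## 4 Identification

The argument has two steps. Micro data determine the shocks up to a symmetry that may depend on price. Instruments then show that this symmetry does not depend on price.

### 4.1 Key Lemmas

**Assumption 5 (Support).** $\Xi\in M$ almost surely. For each $p\in\mathcal P$, the set $\mathcal D_p$ is the closure of its interior, which is nonempty and connected. The correspondence $p\mapsto\mathcal D_p$ is lower hemicontinuous. In addition, one of the following is maintained for all candidate structures.

(a) $\mathcal D_p=\mathcal M$ for every $p$.

(b) $\mathcal M=\mathbb R^K$, each $A(z,\cdot)$ is real analytic, the metric (1) is complete, and the level sets of $\gamma$ in $\mathcal Z\times\mathcal M$ are connected.

Case (a) allows any dependence between prices and shocks that leaves the support unchanged. In case (b), the sets $\mathcal D_p$ may be small and may move with $p$. The level sets are connected if each $\gamma(z,\cdot)$ is a diffeomorphism of $\mathbb R^J$, or if $\xi$ includes an additive intercept for each good. Examples 1, 2 and 4 satisfy (b).

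Throughout this subsection Assumptions 1–5 hold. Tildes denote an observationally equivalent structure that also satisfies them.

**Lemma 1.** *There is a homeomorphism $(\xi,p)\mapsto(T_p\xi,p)$ from $\mathcal D$ onto $\tilde{\mathcal D}$ such that $\tilde s(\cdot,p,T_p\xi)=s(\cdot,p,\xi)$. Each $T_p$ preserves matches. The vector $(T_P\Xi,P,W)$ has the law specified by the second structure.*

*Proof.* The map $\Phi(\xi,p)=(s(\cdot,p,\xi),p)$ from $\mathcal D$ to $\mathcal E\times\mathcal P$ is continuous. It is injective by Assumptions 2 and 4(iii). If $\Phi(\xi_n,p_n)$ converges, then $(\xi_n,p_n)$ is bounded by Assumption 4(iv), and by injectivity it has only one limit point. Thus $\Phi$ is a homeomorphism onto a closed set, which must be the support of $(S,P)$.

The same holds for $\tilde\Phi$, so $\tilde\Phi^{-1}\circ\Phi$ is the required map. Each $T_p$ preserves matches because, at a given price, two pairs match exactly when they have equal choice probabilities. ∎

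I therefore write $\tilde\Xi=T_P\Xi$. Consider a market with shock $\xi$ and price $p$, and a counterfactual price $p'$ with $\xi\in\mathcal D_{p'}$. The first structure predicts $s(\cdot,p',\xi)=\tilde s(\cdot,p',T_{p'}\xi)$, and the second predicts $\tilde s(\cdot,p',T_p\xi)$. They agree exactly when $T_p\xi=T_{p'}\xi$. The goal is thus to show that all $T_p$ are restrictions of a single injective map.

**Lemma 2.** *A match-preserving homeomorphism $T$ between open subsets of $M$ and $\tilde M$ is a $C^\infty$ diffeomorphism, and*
$$\tilde A(z,T\xi)\,DT(\xi)=A(z,\xi)\qquad\text{for all }z. \tag{2}$$

*Proof.* Fix $\xi^0$ and $z$. The map $\gamma(\cdot,\xi^0)$ is a $C^1$ diffeomorphism onto an open set. So for $\xi$ near $\xi^0$ there is a unique $\zeta_z(\xi)$ with
$$\gamma(\zeta_z(\xi),\xi^0)=\gamma(z,\xi).$$
The function $\zeta_z$ is $C^1$, and $D\zeta_z(\xi^0)=A(z,\xi^0)$. Define $\tilde\zeta_z$ in the same way near $T\xi^0$. Preservation of matches gives $\tilde\zeta_z\circ T=\zeta_z$ near $\xi^0$.

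Stack these identities over the reference consumers of the second structure. The stacked map $\tilde\zeta$ has full column rank at $T\xi^0$, so it has a local $C^1$ left inverse. Hence $T$ is $C^1$ near $\xi^0$, and differentiation at $\xi^0$ gives (2).

Stacking (2) in the same way expresses $DT(\xi)$ as a smooth function of $(\xi,T\xi)$. By induction $T$ is $C^\infty$. The same argument applies to $T^{-1}$. ∎

**Lemma 3.** *$G$ is a Lie group of isometries of (1). It acts smoothly and properly on $M$. It also acts freely: only the identity has a fixed point.*

*Proof.* By Lemma 2, symmetries are isometries. Suppose symmetries $k_n$ converge to an isometry $k$. Then $k_n^{-1}\to k^{-1}$, and by continuity of $\gamma$ both limits carry matches to matches. Thus $G$ is closed in the isometry group, and (F1) applies. If $k\xi=\xi$, then (2) and Assumption 4(iii) give $Dk(\xi)=I$, so $k$ is the identity by (F1). ∎

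The next two lemmas describe exactly what is learned without instruments.

**Lemma 4.** *Fix $p^0\in\mathcal P$. There are a match-preserving homeomorphism $T:\mathcal M\to\tilde{\mathcal M}$ with $T(M)=\tilde M$ and a continuous map $k:\mathcal P\to G^0$ with $k(p^0)=\mathrm{id}$ such that*
$$T_p\xi=T(k(p)\xi)\qquad\text{for all }\xi\in\mathcal D_p\cap M.$$

*Proof.* By Lemma 1 and invariance of domain, $K=\tilde K$ and $T_p$ maps the interior of $\mathcal D_p$ onto the interior of $\tilde{\mathcal D}_p$. In case (a), $T_p$ is already a match-preserving homeomorphism from $\mathcal M$ onto $\tilde{\mathcal M}$.

In case (b) it extends to one. Form both metrics from the union of the two sets of reference consumers. This can only enlarge them, so they remain complete and analytic. By Lemma 2, $T_p$ is an isometry on the interior of $\mathcal D_p$. By (F2) it extends to a global analytic isometry, which agrees with $T_p$ on $\mathcal D_p$ by continuity and is still denoted $T_p$. Both sides of (2) are analytic in $\xi$, so (2) holds everywhere.

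The level sets of $\gamma$ are connected $C^1$ manifolds. Any two matching pairs are therefore joined by a piecewise $C^1$ path along which $\dot z+A(z,\xi)\dot\xi=0$. By (2), $\tilde\gamma(z,T_p\xi)$ is constant along this path. The same argument applies to $T_p^{-1}$, so the extension preserves matches.

In either case set $T=T_{p^0}$ and $k(p)=T^{-1}T_p\in G$. To prove continuity, let $p_n\to p$ and take $\xi\in\mathcal D_p\cap M$. Choose $\xi_n\in\mathcal D_{p_n}$ with $\xi_n\to\xi$. Lemma 1 gives $k(p_n)\xi_n\to k(p)\xi$. By properness, every subsequence of $k(p_n)$ has a convergent subsequence, and by freeness its limit is $k(p)$. So $k$ is continuous. Since $\mathcal P$ is connected, $k$ takes values in $G^0$. ∎

**Lemma 5.** *For any continuous $k:\mathcal P\to G$, there is an observationally equivalent structure satisfying Assumptions 1–5 with $\tilde\gamma=\gamma$ and $\tilde\Xi=k(P)\Xi$. If $\mathcal D=\mathcal M\times\mathcal P$ and $k$ is not constant, its conditional demand differs from that of the original structure.*

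*Proof.* Since $M$ is dense in $\mathcal M$, the implicit function theorem gives $\mathcal G=\gamma(\mathcal Z\times M)$. For $l\in G$, define $H_l(\gamma(z,\xi))=\gamma(z,l\xi)$. Preservation of matches makes this a well-defined action of $G$ on $\mathcal G$. It is jointly continuous, because on the open set $\gamma(\mathcal Z,\xi)$ it equals $\gamma(\cdot,l\xi)\circ\gamma(\cdot,\xi)^{-1}$.

Next I extend the action of $G$ from $M$ to $\mathcal M$. Let $l_n\to l$, and let $\xi_n\in M$ converge to $\xi\in\mathcal M$. Then $\gamma(\cdot,l_n\xi_n)$ converges locally uniformly to the injective map $H_l\circ\gamma(\cdot,\xi)$. By Assumption 4(iv) and (iii), $l_n\xi_n$ converges to the unique $\eta$ with $\gamma(\cdot,\eta)=H_l\circ\gamma(\cdot,\xi)$. Define $l\xi=\eta$. Repeating the argument with $\xi_n\in\mathcal M$ shows that the extended action is continuous.

Now set $\tilde\sigma(y,p)=\sigma(H_{k(p)}^{-1}y,p)$, so that $\tilde s(z,p,k(p)\xi)=s(z,p,\xi)$. The map $(\xi,p)\mapsto(k(p)\xi,p)$ is a homeomorphism of $\mathcal M\times\mathcal P$ that preserves $M\times\mathcal P$. Assumptions 1–5 therefore carry over. Here $T_p=k(p)$, so the last claim follows from the discussion after Lemma 1. ∎

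### 4.2 Identification of Conditional Demand

**Assumption 6 (Instruments for Prices).** (i) $W$ is independent of $\Xi$. (ii) If $\psi:\mathcal P\to\mathbb R$ is continuous and $E[\psi(P)\mid W]=0$ almost surely, then $\psi=0$.

Part (ii) is implied by the completeness condition of Newey and Powell (2003) that BH use. It is a linear condition, whereas independence of $k(P)\Xi$ and $W$ restricts $k$ nonlinearly. The following lemma connects the two.

**Lemma 6.** *Let Assumptions 1–5 hold. Let $L$ be a closed subgroup of $G$, let $k:\mathcal P\to L$ be continuous, and let $\chi:L\to(\mathbb R,+)$ be a continuous homomorphism. If $\Xi$ and $k(P)\Xi$ are each independent of $W$, then $E[\chi(k(P))\mid W]$ is almost surely constant.*

*Proof.* The group $L$ acts freely and properly, so $M$ is a principal bundle over the space of orbits by (F1). Patching countably many local sections gives a Borel choice of one point on each orbit. Let $\ell(\xi)$ be the element of $L$ that carries the chosen point on the orbit of $\xi$ to $\xi$. Then $\phi=\chi\circ\ell$ is Borel, and
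$$\phi(l\xi)=\phi(\xi)+\chi(l)\qquad\text{for all }l\in L.$$

Let $\phi_n$ be $\phi$ truncated to $[-n,n]$, and put
$$R_n=\phi_n(k(P)\Xi)-\phi_n(\Xi).$$
Each of the two terms is bounded and independent of $W$, so $E[R_n\mid W]$ is constant. Moreover $R_n\to\chi(k(P))$ and $|R_n|\le|\chi(k(P))|$. This bound is integrable because $\mathcal P$ is compact. Dominated convergence completes the proof. ∎

**Assumption 7 (Solvable Symmetries).** $G^0$ is solvable and contains no circle.

The map $T$ of Lemma 4 conjugates $G$ to $\tilde G$. Hence Assumption 7 is verifiable: whether it holds is determined by the law of the observables.

**Theorem 1.** *Under Assumptions 1–7, conditional demand is identified in every market. The dimension $K$ is identified, and the shocks are identified up to one relabeling common to all markets.*

*Proof.* Take an observationally equivalent structure satisfying Assumptions 1–6, and take $T$ and $k$ from Lemma 4. Both $\Xi$ and $k(P)\Xi=T^{-1}\tilde\Xi$ are independent of $W$.

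Let $L$ be the closure of the subgroup generated by $k(\mathcal P)$. The set $k(\mathcal P)$ is connected and contains the identity, so $L$ is a connected Lie subgroup of $G^0$. It is solvable and contains no circle. By (F3) it is simply connected.

Suppose $L$ is not trivial. Its Lie algebra $\mathfrak l$ is then nonzero and solvable, so some nonzero linear functional on $\mathfrak l$ vanishes on $[\mathfrak l,\mathfrak l]$. Since $L$ is simply connected, this functional integrates to a nonzero continuous homomorphism $\chi:L\to\mathbb R$.

By Lemma 6 and Assumption 6(ii), $\chi\circ k$ is constant on $\mathcal P$. The constant is zero because $k(p^0)=\mathrm{id}$. Thus $\chi$ vanishes on the subgroup generated by $k(\mathcal P)$, and by continuity on $L$. This is a contradiction.

Hence $k(p)=\mathrm{id}$ for all $p$. So $T_p=T$ on $\mathcal D_p\cap M$, and by continuity on $\mathcal D_p$. ∎

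For many indices, one need not compute the symmetry group.

**Theorem 2.** *Let Assumptions 1–6 hold, and let $\mathcal M$ be convex. Assumption 7 holds, and conditional demand is identified, in each of the following cases.*

*(i) $K\le2$.*

*(ii) $\gamma(z,\xi)=\sum_{r=1}^R g_r(z)\psi_r(\xi)$ for some finite $R$, vector functions $g_r$, and scalar functions $\psi_r$. Here $K$ is arbitrary.*

*(iii) $K=J$, the set $\mathcal M$ is a product of intervals, and $\gamma_j=\gamma_j(z,\xi_j)$ with $\partial\gamma_j/\partial\xi_j>0$ for each $j$.*

These conditions are imposed only on the true structure. The researcher need not know which one holds, or that any does.

*Proof.* The set $M$ is homeomorphic to $\mathbb R^K$. A circle in $G^0$ would contain an element of order two. That element would have a fixed point by (F4), contrary to Lemma 3. So $G^0$ contains no circle.

Suppose that $G^0$ is not solvable. By (F3), its Lie algebra contains linearly independent elements with
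$$[U_0,U_+]=2U_+,\qquad[U_0,U_-]=-2U_-,\qquad[U_+,U_-]=U_0. \tag{3}$$
Fix $\xi^0\in M$ and define $o(k)=k\xi^0$ for $k\in G^0$. Since the action is free, $o$ is an immersion.

*Case (i).* We obtain $3\le\dim G^0\le K$, a contradiction.

*Case (ii).* Let $\mathcal V$ be the span of the functions $k\mapsto\gamma_j(z,k\xi^0)$ on $G^0$, over all $j$ and $z$. Its dimension is at most $R$, so finitely many values of $z$ suffice to span it. For $l$ near the identity, each of these values has a $z'$ with $\gamma(z,l\xi^0)=\gamma(z',\xi^0)$. Since symmetries preserve matches,
$$\gamma(z,kl\xi^0)=\gamma(z',k\xi^0)\qquad\text{for every }k\in G^0.$$
Thus right translation by $l$ maps $\mathcal V$ into itself. A neighborhood of the identity generates $G^0$, so right translation defines a continuous finite-dimensional representation of $G^0$ on $\mathcal V$.

This representation is faithful. If $l$ acts trivially, evaluation at the identity gives $\gamma(\cdot,l\xi^0)=\gamma(\cdot,\xi^0)$. Then $l\xi^0=\xi^0$, so $l=\mathrm{id}$.

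By (F5), $\exp(2\pi(U_+-U_-))$ acts trivially and is therefore the identity. The element $U_+-U_-$ then generates a circle, a contradiction.

*Case (iii).* Fix $z$ and let $V(\xi)=A(z,\xi)^{-1}$. Its $j$th row is $(\partial\gamma_j/\partial z)/(\partial\gamma_j/\partial\xi_j)$, which depends only on $\xi_j$. Call this row $v_j(\xi_j)$.

Regard each element $U$ of the Lie algebra as a left-invariant vector field on $G^0$, and set $c_U=A(z,\xi^0)\,(Uo)(\mathrm{id})$. Then $c_U\neq0$ whenever $U\ne0$. By (2),
$$(Uo)(k)=Dk(\xi^0)\,(Uo)(\mathrm{id})=V(o(k))\,c_U .$$
In coordinates, $Uo_j=v_j(o_j)c_U$.

For some $j$, the scalar function $v_j(\cdot)c_{U_0}$ has no zero on the $j$th side of $M$. Otherwise, choosing a zero in each coordinate would give a point $\xi\in M$ with $V(\xi)c_{U_0}=0$, although $V(\xi)$ is invertible.

For this $j$, let $\theta$ be an antiderivative of $1/(v_jc_{U_0})$, and set $u=\theta\circ o_j$. Then $U_0u=1$, so $u$ maps $G^0$ onto $\mathbb R$. Since $\theta$ has a smooth inverse, $U_\pm u=\alpha_\pm(u)$ for smooth functions $\alpha_\pm$.

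The first relation in (3) gives $\alpha_+'=2\alpha_+$, so $\alpha_+(u)=be^{2u}$ for a constant $b$. Along the curve $r\mapsto\exp(rU_+)$, the positive function $e^{-2u}$ has derivative $-2b$ for every real $r$. This forces $b=0$. The third relation now gives
$$1=U_0u=U_+(\alpha_-(u))-U_-(0)=\alpha_-'(u)\,U_+u=0,$$
a contradiction. ∎

### 4.3 Necessity of the Symmetry Condition

Assumption 7 can fail, as Example 4 shows. The next result shows that no weaker condition on the index would support Theorem 1.

**Theorem 3.** *Let $\mathcal M$, $\mathcal P$, $\gamma$ and $\sigma$ satisfy Assumptions 1–4, with $\mathcal P$ not a singleton. If Assumption 7 fails, there is a law of $(\Xi,P,W)$, with $W\in\mathbb R^J$, that satisfies Assumptions 5(a) and 6 and under which conditional demand is not identified. This remains true if $\gamma$ is known and completeness is required for all integrable functions.*

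If $\gamma$ satisfies Assumption 5(b), both structures in the proof satisfy it too.

*Proof.* By Lemma 5, it suffices to find such a law and a nonconstant continuous $k$ for which $k(P)\Xi$ is also independent of $W$. Let $\Xi_0$ have a positive density on $M$. Let $\tau:\mathcal P\to[-1,1]$ be continuous and onto; a rescaled nonconstant coordinate will do.

Suppose first that $G^0$ contains a circle. Obtain $\Xi$ by applying an independent uniform element of the circle to $\Xi_0$. Let $P=W$ have support $\mathcal P$ and be independent of $\Xi$. Use $\tau$ to define a nonconstant continuous $k$ with values in the circle. The law of $k(p)\Xi$ does not depend on $p$, as required.

Otherwise, (F3) supplies elements satisfying (3). Define
$$k(p)=\begin{cases}\exp(\tau(p)U_+)&\text{if }\tau(p)\ge0,\\ \exp(\tau(p)U_-)&\text{if }\tau(p)<0,\end{cases}$$
and choose $p^0$ with $\tau(p^0)=0$.

*Step 1: closed loops.* Put
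$$\omega(r)=\exp(rU_+)\exp(-U_-/r)\exp(rU_+),\qquad a=\omega(\sqrt2)\,\omega(1)^{-1}.$$
The adjoint action on the span of $U_0,U_+,U_-$ can be computed with $2\times2$ matrices, where $a$ becomes $\operatorname{diag}(\sqrt2,1/\sqrt2)$. Thus $\operatorname{Ad}(a)U_\pm=2^{\pm1}U_\pm$. For each $p\in\mathcal P$ it follows that
$$k(p)^{-2}\,a^{\pm1}\,k(p)\,a^{\mp1}=\mathrm{id}, \tag{4}$$
with the upper signs when $\tau(p)\geq0$ and the lower signs otherwise.

Call an ordered pair of prices $(p',q')$ a *step*, with value $k(q')^{-1}k(p')$. Reversing a step inverts its value. Every $\exp(rU_\pm)$ is an integer power of a value of $k$. Hence $a$ is the product of the values of a fixed finite list of steps. Let $\mathcal P_0$ consist of $p^0$ and the prices in that list.

Equation (4) now gives, for each $p$, a loop of steps $(p_1,q_1),\dots,(p_n,q_n)$ with
$$k(q_n)^{-1}k(p_n)\cdots k(q_1)^{-1}k(p_1)=\mathrm{id}.$$
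The length $n$ does not depend on $p$. The steps representing $a$ and $a^{-1}$ occur in mutually reversed pairs. The others are one copy of $(p,p^0)$ and two copies of $(p^0,p)$. So for any function $\psi$,
$$\sum_{i=1}^n[\psi(p_i)-\psi(q_i)]=\psi(p^0)-\psi(p). \tag{5}$$

*Step 2: the law of the markets.* Let $\lambda$ be a probability measure with support $\mathcal P$ and an atom at each point of $\mathcal P_0$. Independently of each other and of $\Xi_0$, draw $\Pi\sim\lambda$, a uniform $I\in\{1,\dots,n\}$, and a standard normal $W\in\mathbb R^J$. Along the loop for $\Pi$, set $\Xi_i=k(q_i)^{-1}k(p_i)\Xi_{i-1}$, so that $\Xi_n=\Xi_0$. Define
$$(\Xi,P)=\begin{cases}(\Xi_{I-1},\,p_I)&\text{if }\Pi\le W\text{ in every coordinate},\\(\Xi_I,\,q_I)&\text{otherwise.}\end{cases}$$

Given $(\Xi_0,\Pi,W)$, the shock $\Xi$ is in both cases a uniform draw from the list $\Xi_1,\dots,\Xi_n$. In both cases $k(P)\Xi=k(p_I)\Xi_{I-1}$. Thus $\Xi$ and $k(P)\Xi$ are each independent of $W$.

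Given $(\Pi,I,W)$, the price is fixed and $\Xi$ has a positive density on $M$. Also $P\in\mathcal P_0\cup\{\Pi\}$, and $P=\Pi$ with probability at least $1/n$ given $(\Pi,W)$. So the law of $P$ is equivalent to $\lambda$ and is at least $\lambda/n$. Assumption 5(a) follows.

*Step 3: completeness.* For integrable $\psi(P)$, equation (5) gives
$$E[\psi(P)\mid W=w]=E[\psi(q_I)]+\frac1n\int_{\{p\le w\}}[\psi(p^0)-\psi(p)]\,d\lambda(p).$$
Suppose this vanishes for almost every $w$. Taking $w$ sufficiently negative shows that the first term is zero. The distribution function of the signed measure $[\psi(p^0)-\psi]\,d\lambda$ then vanishes almost everywhere, and by right continuity everywhere. Hence $\psi(P)$ is almost surely constant. Its mean is zero, so $\psi(P)=0$ almost surely. ∎

### 4.4 Identification of Demand

Now restore $X$, so that demand is $\sigma(\gamma(z,x,\xi),p,x)$. To change $x$ while holding $\xi$ fixed, one must compare shocks across values of $x$.

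**Assumption 8 (Exogenous Product Characteristics).** (i) $\Xi$ is independent of $X$, and $\mathcal M$ is convex and does not depend on $x$. (ii) The reference consumers $z_1(x),\dots,z_m(x)$ are specified by the researcher, and the matrices $A_a(\xi)=A(z_a(x),x,\xi)$ do not depend on $x$.

Part (ii) gives the shocks common units across $x$. It generalizes the scale convention in equation (8) of BH (2022), under which this matrix is the identity for one reference consumer. It also holds when $x$ enters only $\sigma$ and the reference consumers are fixed.

**Theorem 4.** *Let Assumptions 1–7 hold conditional on almost every $x$, and let Assumption 8 hold. Then demand is identified up to a single relabeling of the shocks. That is, for any observationally equivalent structure satisfying these assumptions, there is one homeomorphism $T$ such that*
$$\tilde s(z,p,x,T\xi)=s(z,p,x,\xi)$$
*for almost every $x$, all $z$, and all $(\xi,p)$ in their support given $x$.*

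*Proof.* For almost every $x$, Theorem 1 gives a relabeling $T_x$. It carries the law $\mu$ of $\Xi$ to the law of $\tilde\Xi$, and neither law depends on $x$. By (2), $\tilde A_a(T_x\xi)DT_x(\xi)=A_a(\xi)$ for each $a$. So $T_{x'}^{-1}T_x$ belongs to the group $G_*$ of diffeomorphisms $l$ of $M$ that preserve $\mu$ and satisfy $A_a(l\xi)Dl(\xi)=A_a(\xi)$ for all $a$.

This is a closed group of isometries of (1). It acts freely by the argument in Lemma 3. Choose a compact $C\subset M$ with $\mu(C)>1/2$. Every $l\in G_*$ satisfies $lC\cap C\ne\emptyset$, so $G_*$ is compact by properness.

A nontrivial compact Lie group contains an element of prime order, which would have a fixed point by (F4). Thus $G_*$ is trivial. So $T_x=T_{x'}$ on $M$, and by continuity on $\mathcal M$. ∎

## 5 Discussion

### 5.1 Is Mean Independence Enough?

It is not enough in general. Take $J=K=1$ and $\gamma=z+\xi$, and let $\sigma(y,p)$ be the logistic function of $y-p$. Let $P=W$ be uniform on $[1,2]$, and let $\Xi$ given $P=p$ be normal with mean zero and variance $p$. Let $T(u)=u+e^u$, and let $f(p)$ solve $f+e^{f+p/2}=0$. Define
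$$\tilde\Xi=T(\Xi+f(P)),\qquad\tilde\gamma(z,\xi)=z+T^{-1}(\xi),\qquad\tilde\sigma(y,p)=\sigma(y-f(p),p).$$
The two structures are observationally equivalent, and $E[\Xi\mid W]=E[\tilde\Xi\mid W]=0$. Their price effects differ because $f$ is strictly decreasing.

However, Theorem 1 remains true if Assumption 6(i) is weakened to: *either $W$ is independent of $\Xi$, or $\gamma=g(z)+\xi$ and $E[\Xi\mid W]=0$.* Only pairs containing a structure of the second kind need a new argument. Take that structure as the first in Lemma 4. By (2), its symmetries are translations, so
$$T^{-1}\tilde\Xi=\Xi+f(P)$$
for a continuous $f$ with $f(p^0)=0$. The left side is integrable. Its conditional mean given $W$ is constant if $\tilde\Xi$ is independent of $W$. It is also constant if the other structure is of the second kind, since (2) then makes $T$ affine. Completeness gives $f=0$.

Thus, under Assumptions 4 and 5, the conditional demand theorem of BH is a special case.

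### 5.2 Do the Assumptions Imply Faithfulness?

One might apply Borusyak et al. (2026) to micro data by treating $z$ as their proxy characteristic. Faithfulness would then require that a function of $(\gamma,P)$ not depend on $P$ whenever its mean given $(z,W)$ does not depend on $W$.

This can fail under the assumptions of Theorem 1. Let $J=1$ and $\gamma=z+\xi$, and let $Z$, $\Xi$ and $P=W$ be independent. Let $\Xi$ be the sum of a normal variable and an independent uniform variable on $[-\pi,\pi]$. Then $E[P\sin\gamma\mid z,W]=0$. The difference is that Lemma 1 uses the choices of many consumers in the same market jointly.

### 5.3 Are Instruments Always Needed?

By Lemma 4, Assumptions 1–5 alone identify conditional demand when $G^0$ is trivial. By Lemma 5, the converse holds under Assumption 5(a) whenever prices vary.

For an example, take $\mathcal Z=(-2,2)^J$, $\mathcal M=\mathbb R^J$ and
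$$\gamma_j=z_j+\xi_j+\epsilon\sin z_j\sin\xi_j,\qquad0<|\epsilon|<1.$$
This index satisfies Assumption 5(b). By (2), every symmetry preserves $A(z',\xi)A(z,\xi)^{-1}$. At $z=0$ and $z'=(\pi/2,\dots,\pi/2)$, this matrix is diagonal with entries $(1+\epsilon\cos\xi_j)(1+\epsilon\sin\xi_j)$. Its level sets are discrete, so $G^0$ is trivial.

## 6 Lessons for Applied Work

With micro data, a specification can let unobserved quality interact with demographics, or let the coefficients on demographics vary across markets. Under the conditions of Theorem 2, these additions require no instruments beyond those for prices, even when shocks outnumber goods.

Section 5.3 should not be read as advice to do without instruments. Identification there rests on the exact exclusion of prices from the index, and it disappears at $\epsilon=0$. Similarly, when $\mathcal M$ has a boundary, Assumption 5(a) has identifying content of its own, because symmetries must preserve that boundary. Valid instruments give identification whether or not the index is separable.

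## 7 Conclusion

Price instruments can identify demand from micro data without an additive index and without limiting the number of shocks to the number of goods. Comparisons across markets with equal prices determine the shocks up to a symmetry of the index. Independent and complete instruments are guaranteed to remove that ambiguity exactly when the connected symmetry group is solvable and contains no circle. Unbounded prices and infinite-dimensional shocks are not covered here.

## Appendix: Standard Facts Used in the Proofs

**(F1)** The isometries of a connected Riemannian manifold form a Lie group in the compact-open topology. The action is smooth. It is also proper: if $\xi_n$ and $k_n\xi_n$ both converge, then $k_n$ has a convergent subsequence. An isometry is determined by its value and derivative at one point (Kobayashi and Nomizu 1963, Chapters I and VI). Closed subgroups inherit these properties. A smooth, free and proper action makes the manifold a principal bundle over its orbit space (Duistermaat and Kolk 2000, Section 1.11).

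**(F2)** An isometry between connected open subsets of two connected, simply connected, complete analytic Riemannian manifolds extends to a global isometry (Kobayashi and Nomizu 1963, Chapter VI, Section 6). The extension is analytic because it is linear in normal coordinates.

**(F3)** A connected Lie group with no circle is simply connected. If it is not solvable, its Lie algebra contains linearly independent elements satisfying (3).

For the first claim, a connected Lie group is homeomorphic to the product of a connected maximal compact subgroup and a Euclidean space (Iwasawa 1949). A nontrivial compact connected Lie group contains a circle. For the second, the Levi decomposition gives a simple subalgebra. If it were of compact type, it would generate a compact subgroup by Weyl's theorem. Every noncompact real simple Lie algebra contains $\mathfrak{sl}_2(\mathbb R)$ (Knapp 2002, Chapters IV and VI and Appendix B).

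**(F4)** A homeomorphism of $\mathbb R^K$ of prime order has a fixed point. This is Smith's theorem (Bredon 1972, Chapter III).

**(F5)** In any finite-dimensional representation of the relations (3), $U_+-U_-$ is diagonalizable over $\mathbb C$ with eigenvalues in $i\mathbb Z$. Indeed, it is conjugate over $\mathbb C$ to $iU_0$, and $U_0$ is diagonalizable with integer eigenvalues (Knapp 2002, Chapter I).
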